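# Exact and Stable Identification of s Planar Heat Sources from Any 4s − 1 Samples on a Circle

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that one reading of the temperature at any $4s-1$ distinct points of a circle, at any known time, distinguishes all configurations of at most $s$ point sources in the plane. The amplitudes may have either sign, and no separation or genericity is assumed. For signed sources, no continuous linear measurements do better when $s$ is a power of two, and at most $\log_2 s$ samples can be saved otherwise. For sources in a fixed disc with bounded total amplitude, the identification is Hölder stable with the optimal exponent $1/(2s-1)$. An associated least squares problem has no spurious nondegenerate stationary points. The proofs rest on an exact planar version of Descartes' rule of signs. The guarantees concern $s$-sparse fits to the data, not TV-minimization.**

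***Index Terms*—Thermal field, Super-resolution, Descartes' rule of signs, Pseudo-analytic functions, Sensor placement.**

## I. Introduction

Locating the sources of a diffusing quantity from a few sensors is a basic task in pollution monitoring and in the thermal management of chips. The first design question is how many samples are needed for $s$ sources, and where to take them. On the line, Descartes' rule for exponential sums gives a complete answer: any $2s$ samples will do. We begin with what is known in the plane.

Flinth and Hashemi [1] proved that TV-minimization approximately localizes $s$ equally strong sources from a single snapshot on a grid of order $s^2$ points. They asked whether the number of samples can be made linear in $s$.

For positive sources, the one-dimensional theory of [2] was extended in [3], [4] to exact recovery without separation, from $(2s+1)^2$ samples. Under a separation condition, nearly linear numbers of random measurements suffice [5]. Jin and Zhou [6] identify $s$ positive, constantly emitting sources with $2s+1$ sensors in general position, each recording a whole time interval. Sources with unknown, separated activation times are treated in [7].

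If only identification is required, a fixed set of $O(s\log s)$ Fourier samples is known to work [8], and the argument carries over to Gaussians. Dimension counting shows that almost every choice of $6s+1$ samples works [9], [10], but it does not exhibit one. In the other direction, a topological theorem of Cohen and Handel [11] forces about $4s$ measurements. That order is attained by the complex moments $\int p^k\,d\mu$, but point sensors do not measure these.

The closest result we know is due to Kalai, Moitra and Valiant [12]: a nonzero combination of $n$ univariate Gaussians with distinct variances has at most $2n-2$ zeros. In suitable coordinates, this gives the count $4s-1$ for sensors on a parabola, among sources with distinct coordinates along its axis. We have not seen this consequence stated. The proof in [12] evolves a one-dimensional heat equation and does not apply to closed curves.

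In this work, we prove that the count $4s-1$ holds for every placement on a circle and for all sources. We also obtain the optimal stability exponent $1/(2s-1)$, which is known from mixture estimation when all moments up to degree $2s-1$ are available [13], [14]. The main step is to combine the heat kernels of the sensors into a complex function whose zeros can be counted exactly. The tools for this are classical: the argument and similarity principles for pseudo-analytic functions [15], and the idea of counting interior zeros by boundary sign changes, as in [16]. Section II states and discusses the results, and Section III proves them.

## II. Problem Formulation and Theoretical Guarantees

We identify $\mathbb R^2$ with $\mathbb C$. The solution of $\partial_tu=\Delta u$ with initial datum $\mu_0$ is

$$u(x,t)=\int G(x-p,t)\,d\mu_0(p),\qquad G(x,t)=\frac1{4\pi t}e^{-|x|^2/4t}.$$

Let $\mathcal M_s$ be the set of real measures with at most $s$ atoms and no other mass. We make the following assumptions.

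- The ground truth $\mu_0=\sum_i c_i\delta_{p_i}$ belongs to $\mathcal M_s$. The sources may lie inside, on or outside the circle of sensors.
- The samples are taken at one known time $t>0$, at $4s-1$ distinct points $x_k=Re^{i\theta_k}$, where $R>0$.

We write $M\mu_0=(u(x_k,t))_k$. After a rotation, $-\pi<\theta_1<\dots<\theta_{4s-1}<\pi$, and we add the auxiliary angle $\theta_{4s}=\pi$, which carries no sensor. The design is called *regular* if these $4s$ angles are equally spaced.

Errors are measured in the bounded Lipschitz norm

$$\|\sigma\|_{BL}=\sup\Big\{\int\phi\,d\sigma:\ |\phi|\le1,\ \operatorname{Lip}\phi\le1\Big\}.$$

For probability measures on a disc, this is equivalent to the Wasserstein distance $W_1$.

**Theorem 1 (Main Result).** *The operator $M$ is injective on $\mathcal M_s$.*

*Moreover, for each $r>0$ there is a constant $\Gamma$, depending only on $r$, $t$ and the sensors, with the following property. Let $\mu_0,\mu_*\in\mathcal M_s$ be supported in $\{|p|\le r\}$, and let $\|M\mu_*-M\mu_0\|_\infty\le\epsilon$.*

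*(a) If $\|\mu_0\|_{TV},\|\mu_*\|_{TV}\le1$, then*

$$\|\mu_*-\mu_0\|_{BL}\le\Gamma\,\epsilon^{1/(2s-1)}.$$

*(b) If $\mu_0$ is positive and $\mu_*\ne0$, then for every source $p_i$ there is a $p_*\in\operatorname{supp}\mu_*$ with*

$$|p_*-p_i|\le\Gamma\,(\epsilon/c_i)^{1/(2s-1)}.$$

*For the regular design, one can take $\Gamma=C(t,R,r)\,s^7$.*

Suppose that $b=M\mu_0+e$, with $\mu_0$ as in (a). The theorem then applies, with $\epsilon=2\|e\|_2$, to every solution of

$$\min\|M\mu-b\|_2\ \text{ subject to }\ \mu\in\mathcal M_s,\ \ \operatorname{supp}\mu\subset\{|p|\le r\},\ \ \|\mu\|_{TV}\le1.$$

Part (b) has the form of the soft recovery guarantee in [1], but its radius vanishes with the noise. Since *any* $4s-1$ sensors suffice, $4s-1+2m$ otherwise exact readings still determine $\mu_0$ when $m$ of them are arbitrarily corrupted.

The geometry matters. On an $m\times m$ tensor grid, the kernel $G$ factorizes, so $m+1$ sources on a horizontal line can be given amplitudes that make all readings vanish. Such a grid therefore needs at least $4s^2$ points to identify $\mathcal M_s$.

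The next theorem shows that little can be improved. Its first part is a direct consequence of [11]. We write $\alpha(s)$ for the number of ones in the binary expansion of $s$.

**Theorem 2 (Optimality).**

*(a) If the integrals of $N$ continuous real functions distinguish all elements of $\mathcal M_s$ supported in some open disc, then $N\ge4s-\alpha(s)$.*

*(b) For every $s$, there are $4s-2$ points on the circle whose readings do not distinguish all elements of $\mathcal M_s$.*

*(c) For no finite family of smooth measurement functions does either estimate in Theorem 1 hold with an exponent larger than $1/(2s-1)$, even for probability measures.*

Part (a) covers samples at arbitrary places and times. Thus $4s-1$ is the exact minimum when $s$ is a power of two, and it always exceeds the minimum by at most $\log_2s$.

The sparsity constraint on $\mu_*$ cannot be replaced by positivity. By (1) below and rotational averaging, each positive source has the same readings as a positive measure on a small circle around it. The fit above is therefore nonconvex. It does, however, have a well-behaved reformulation. Put

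$$\kappa=\frac R{2t},\qquad g(p)=\frac{e^{-(R^2+|p|^2)/4t}}{4\pi t},\qquad E_\theta(z)=e^{\operatorname{Re}(ze^{-i\theta})},$$

so that

$$G(Re^{i\theta}-p,t)=g(p)\,E_\theta(\kappa p).\tag{1}$$

We now allow *complex* amplitudes and define $\Psi:\mathbb C^s\times\mathbb C^s\to\mathbb R^{4s}$ by

$$\Psi(z,\gamma)_k=\sum_{j=1}^s\operatorname{Re}\big(\gamma_je^{-i\theta_k/2}\big)E_{\theta_k}(z_j).$$

Let $y_k=\cos(\theta_k/2)\,(M\mu_0)_k$ for $k<4s$, and $y_{4s}=0$. By (1), the true parameters $z_j=\kappa p_j$ and $\gamma_j=c_jg(p_j)$ solve $\Psi=y$. Call $(z,\gamma)$ *nondegenerate* if the $z_j$ are distinct and all $\gamma_j$ are nonzero.

**Theorem 3 (No spurious stationary points).** *The real $4s\times4s$ Jacobian of $\Psi$ is invertible at every nondegenerate point. If $\mu_0$ has exactly $s$ atoms, the only nondegenerate stationary points of $\|\Psi-y\|_2^2$ are the true parameters, up to relabeling.*

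In particular, Newton's method converges quadratically near every such ground truth. The theorem does not exclude that iterates merge, lose their amplitude or escape to infinity.

The same principle covers other sampling problems.

**Corollary 4.** *Each of the following data sets distinguishes all configurations of at most $s$ signed sources of the stated kind.*

*(a) Sources in the plane: one snapshot at any $4s-1$ distinct points of an ellipse.*

*(b) Sources in the closed upper half-plane: readings at any $4s-1$ distinct times $t>t_0$ by a single probe at position $(\sqrt{\nu(t-t_0)},0)$, where $\nu,t_0>0$.*

*(c) Sources in the plane with unknown individual activation times preceding the snapshot: one snapshot on $2s$ distinct concentric circles, with any $2\lfloor2s/l\rfloor-1$ distinct points on the $l$-th circle. These are at most $4s(1+\ln2s)$ samples, and they also determine the activation times.*

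Let us briefly comment on the proofs. As functions of the source position, the kernels $E_\theta$ all solve $\Delta f=f$. After multiplication by $e^{-i\theta/2}$, they solve a first-order equation of Cauchy–Riemann type. Consequently, all zeros of their real linear combinations have positive index, and the number of zeros can be read off at infinity. Uniqueness follows from this count by duality, and stability by Rouché's argument.

## III. Proofs

### A. A Descartes rule in the plane

We write $\bar\partial=\frac12(\partial_{x_1}+i\partial_{x_2})$. Since $E_\theta(z)=\exp\frac12(ze^{-i\theta}+\bar ze^{i\theta})$, each function $e^{-i\theta/2}E_\theta$ solves

$$\bar\partial U=\tfrac12\overline U.\tag{2}$$

Real linear combinations of solutions are again solutions.

Let $U\not\equiv0$ be a real-analytic solution on $\mathbb C$, and let $U(z_0)=0$. Let $P$ be the lowest-order homogeneous term of its Taylor series at $z_0$, of degree $m\ge1$. The right side of (2) is $O(|z-z_0|^m)$, so $\bar\partial P=0$. Hence

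$$U(z)=a(z-z_0)^m+O(|z-z_0|^{m+1}),\qquad a\neq0.\tag{3}$$

Thus the zeros of $U$ are isolated, and each has positive index $m$, which we call its multiplicity.

For angles $\theta_1<\dots<\theta_N<\theta_1+2\pi$ and $w\in\mathbb R^N$, define

$$W_w(z)=\sum_{k=1}^Nw_ke^{-i\theta_k/2}E_{\theta_k}(z).$$

Distinct exponentials are linearly independent, so $W_w\not\equiv0$ for $w\neq0$.

**Theorem 5 (Planar Descartes rule).** *Let $w\ne0$, and let $v$ be the number of sign changes in $(w_1,\dots,w_N)$ after deleting zero entries. Then $W_w$ has exactly $\lfloor v/2\rfloor$ zeros in $\mathbb C$, counted with multiplicity.*

*Proof.* We may assume that all $w_k$ are nonzero. The case $N=1$ is trivial, so let $N\ge2$. Set

$$\theta_{N+1}=\theta_1+2\pi,\qquad w_{N+1}=-w_1,\qquad a_k=w_ke^{-i\theta_k/2}.$$

Then $a_{N+1}=a_1$. The gaps $d_k=\theta_{k+1}-\theta_k$ lie in $(0,2\pi)$, so $a_{k+1}/a_k$ is not real. Its principal argument is

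$$\operatorname{Arg}\frac{a_{k+1}}{a_k}=-\frac{d_k}2+\pi\,\mathbf 1_{\{w_kw_{k+1}<0\}}.\tag{4}$$

In particular, the segment $[a_k,a_{k+1}]$ avoids the origin.

Consider $z=\lambda e^{i\varphi}$ with $\varphi\in[\theta_k,\theta_{k+1}]$. Every other angle $\theta_l$ lies outside this arc, and therefore

$$\cos(\varphi-\theta_l)<\max\{\cos(\varphi-\theta_k),\cos(\varphi-\theta_{k+1})\}.$$

By compactness, the gap in this inequality is bounded below on the arc. Uniformly as $\lambda\to\infty$, we obtain

$$\frac{W_w}{E_{\theta_k}+E_{\theta_{k+1}}}=\frac{a_kE_{\theta_k}+a_{k+1}E_{\theta_{k+1}}}{E_{\theta_k}+E_{\theta_{k+1}}}+o(1).$$

The fraction on the right stays in $[a_k,a_{k+1}]$. It tends to $a_k$ at $\varphi=\theta_k$, and to $a_{k+1}$ at $\varphi=\theta_{k+1}$. So $W_w$ has no zeros for large $\lambda$, and the increment of its argument along the arc tends to (4).

Summing over $k$, the total increment is $\pi(v'-1)$, where $v'$ counts the sign changes in $(w_1,\dots,w_N,-w_1)$. We have $v'=v+1$ for even $v$, and $v'=v$ for odd $v$. The winding number of $W_w$ on large circles is therefore $\lfloor v/2\rfloor$. By (3), it equals the sum of the multiplicities. ∎

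### B. Interpolation and uniqueness

From now on, there are $2n$ angles $-\pi<\theta_1<\dots<\theta_{2n}=\pi$. By Theorem 5, $W_w$ has at most $n-1$ zeros whenever $w\ne0$.

**Lemma 6.** *For any distinct $z_1,\dots,z_n\in\mathbb C$, the map $w\mapsto(W_w(z_j))_{j}$ is a real-linear bijection from $\mathbb R^{2n}$ onto $\mathbb C^n$.*

*Proof.* The map is injective by the bound on the zeros, and the real dimensions agree. ∎

**Lemma 7.** *A sum $F(\xi)=\sum_{j=1}^n\beta_je^{\langle q_j,\xi\rangle}$, with distinct $q_j\in\mathbb R^2$ and real $\beta_j$ not all zero, has at most $2n-2$ zeros on any ellipse.*

*Proof.* An invertible affine substitution in $\xi$ preserves the form of $F$, so we may take the ellipse to be the unit circle. Suppose that $F$ has $2n-1$ zeros on it. After a rotation, they are $e^{i\theta_k}$ with $|\theta_k|<\pi$, and we add $\theta_{2n}=\pi$. Since $\cos(\theta_{2n}/2)=0$, every $w$ satisfies

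$$\sum_j\beta_j\operatorname{Re}W_w(q_j)=\sum_{k<2n}w_k\cos(\theta_k/2)\,F(e^{i\theta_k}).\tag{5}$$

The right side vanishes. By Lemma 6, we can choose $w$ with $W_w(q_j)=\beta_j$ for all $j$. This gives $\sum_j\beta_j^2=0$, a contradiction. ∎

The difference of two elements of $\mathcal M_s$ has at most $2s$ atoms. By (1) and Lemma 7, it cannot have $4s-1$ vanishing readings unless it is zero. This proves the injectivity in Theorem 1.

### C. Stability

Let $n=2s$ and $L=2\kappa r+2$. The sensor angles enter only through the finite constant

$$A=\max_{w\ne0}\frac{\|w\|_1}{\max_{|z|\le2}|W_w(z)|}.$$

We first show that $W_w$ is small only near its zeros.

**Lemma 8.** *Let $w\neq0$ and $0<\eta\le4L$. If $|z|\le L$, and $z$ has distance at least $\eta$ from every zero of $W_w$, then*

$$|W_w(z)|\ge e^{-33L}A^{-4}\Big(\frac\eta{4L}\Big)^{n-1}\|w\|_1.$$

*Proof.* Normalize $\|w\|_1=1$, and write $W=W_w$ and $D=\{|z|<3L\}$. Following the usual proof of the similarity principle [15], put

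$$f(z)=\frac1\pi\int_D\frac{\overline{W(\zeta)}}{2W(\zeta)}\,\frac{d^2\zeta}{z-\zeta}.$$

The first factor of the integrand has modulus $1/2$ almost everywhere. Hence $f$ is continuous and $|f|\le3L$. Away from the zeros of $W$, the function $f$ is smooth in $D$, with $\bar\partial f=\overline W/(2W)$.

By (2), $h=We^{-f}$ is holomorphic in $D$ away from these finitely many zeros. It is continuous, so it is holomorphic in all of $D$. It has the same zeros and multiplicities as $W$. Since $|W|\le e^{3L}$ in $D$, we have $|h|\le e^{6L}$.

Write $h=BH$, where $B$ is a Blaschke product for $D$ of degree at most $n-1$, and $H$ has no zeros. Then $|H|\le e^{6L}$ by the maximum principle. By the definition of $A$, some $z_0$ with $|z_0|\le2\le L$ satisfies $|H(z_0)|\ge e^{-3L}/A$.

The function $6L-\log|H|$ is harmonic and nonnegative in $D$. By Harnack's inequality, its values on $\{|z|\le L\}$ differ by a factor of at most $4$. It is therefore at most $4(9L+\log A)$ there, which gives

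$$|H(z)|\ge e^{-30L}A^{-4}.$$

Finally, the Blaschke factor of a zero $a\in D$ satisfies

$$\left|\frac{3L(z-a)}{9L^2-\bar az}\right|\ge\frac{|z-a|}{4L}\qquad\text{for }|z|\le L.$$

Multiplying these bounds and using $|e^f|\ge e^{-3L}$ proves the claim. ∎

The next lemma bounds the net amplitude of an isolated group of atoms. Define

$$\tilde g(p)=g(p)E_0(\kappa p),\qquad \Gamma_0=24\,\kappa^{-1}Le^{34L}\,n^2A^{4/(n-1)}.$$

**Lemma 9.** *Let $\sigma\in\mathcal M_n$ have support $T\subset\{|p|\le r\}$, and let $0<\delta\le2r$. If $Q\subset T$ has distance at least $\delta$ from $T\setminus Q$, or if $Q=T$, then*

$$\Big|\int_Q\tilde g\,d\sigma\Big|\le(\Gamma_0/\delta)^{n-1}\|M\sigma\|_\infty.$$

*Proof.* We may assume that $Q$ is nonempty. If necessary, add to $Q$ points of the disc that have zero mass and lie very close to $Q$. We may then assume that $|T|=n$, and that the distance between $Q$ and $T\setminus Q$ exceeds $2\delta/3$.

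By Lemma 6, there is a $w\neq0$ such that $W_w=E_0$ on $\kappa Q$ and $W_w=0$ on $\kappa(T\setminus Q)$. By (1) and (5),

$$\Big|\int_Q\tilde g\,d\sigma\Big|\le\|w\|_1\|M\sigma\|_\infty.$$

It remains to bound $\|w\|_1$.

Put $\eta=\kappa\delta/(6n^2)$. There are at most $n(n-1)$ distances between a point of $\kappa T$ and a zero of $W_w$. Their $\eta$-neighborhoods have total length less than $\kappa\delta/3$. We can thus choose $\rho\in(0,\kappa\delta/3)$ that differs from each of these distances by at least $\eta$.

Let $\Omega_1$ and $\Omega_0$ be the unions of the open discs of radius $\rho$ around the points of $\kappa Q$ and $\kappa(T\setminus Q)$, respectively. Their closures are disjoint and lie in $\{|z|\le L\}$. The boundary of $\Omega=\Omega_0\cup\Omega_1$ has distance at least $\eta$ from all zeros of $W_w$.

Suppose that

$$\|w\|_1>e^{34L}A^4(4L/\eta)^{n-1}.\tag{6}$$

Lemma 8 then gives $|W_w|>e^L\ge E_0$ on $\partial\Omega$. Define $U=W_w-E_0$ on $\overline\Omega_1$ and $U=W_w$ on $\overline\Omega_0$. The linear homotopy from $W_w$ to $U$ has no zeros on $\partial\Omega$, so the Brouwer degrees agree:

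$$\deg(U,\Omega,0)=\deg(W_w,\Omega,0)\le n-1.$$

On the other hand, $W_w$ and $W_w-E_0$ are real-analytic solutions of (2), and neither vanishes identically. By (3), every zero of $U$ has positive index. Since $U$ vanishes at the $n$ points of $\kappa T$, its degree is at least $n$.

This contradiction shows that (6) is false. The right side of (6) is at most $(\Gamma_0/\delta)^{n-1}$, which finishes the proof. ∎

*Proof of Theorem 1(a).* Below, $C$ denotes constants depending only on $t,R,r$. Let $\sigma=\mu_0-\mu_*\neq0$, with support $T$, and let $\tilde\sigma=\tilde g\sigma$. Then $\|\tilde\sigma\|_{TV}\le C$. For $Q$ and $\delta$ as in Lemma 9, it follows that

$$|\tilde\sigma(Q)|\le\min\{C,(\Gamma_0/\delta)^{n-1}\epsilon\}\le\frac{C\,\Gamma_0}{\delta}\,\epsilon^{1/(n-1)}.\tag{7}$$

Let $\phi$ be a test function for the bounded Lipschitz norm. On the disc, $\psi=\phi/\tilde g$ has supremum and Lipschitz constant at most $C$.

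Take a Euclidean minimum spanning tree of $T$, rooted at a point $o$. For an edge from a parent $p$ to its child $q$, let $Q_q$ consist of $q$ and its descendants. By minimality of the tree, the distance from $Q_q$ to $T\setminus Q_q$ is $|p-q|$. Telescoping along the tree gives

$$\int\phi\,d\sigma=\psi(o)\,\tilde\sigma(T)+\sum_{p\to q}\big(\psi(q)-\psi(p)\big)\,\tilde\sigma(Q_q).$$

Apply (7) with $\delta=2r$ to the first term, and with $\delta=|p-q|$ to the others. Each of the at most $n$ terms is bounded by $C\Gamma_0\epsilon^{1/(n-1)}$. This proves (a) with $\Gamma=Cs\Gamma_0$. ∎

*Proof of Theorem 1(b).* Let $d\le2r$ be the distance from $p_i$ to $\operatorname{supp}\mu_*$, and suppose that $d>0$. Join two sources of $\mu_0$ if their distance is less than $d/s$. Let $Q$ be the connected component of $p_i$.

All points of $Q$ lie within $(s-1)d/s$ of $p_i$. Hence $Q$ has distance at least $d/s$ from $\operatorname{supp}\mu_*$ and from the remaining sources. Since $\mu_0$ is positive, Lemma 9 applied to $\mu_0-\mu_*$ gives

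$$c_i\min_{|p|\le r}\tilde g(p)\le(s\Gamma_0/d)^{n-1}\epsilon.$$

Thus $d\le Cs\Gamma_0(\epsilon/c_i)^{1/(n-1)}$. ∎

*The regular design.* Put $\hat w_l=\sum_kw_ke^{-i(l+1/2)\theta_k}$. The $l$-th Fourier coefficient of $W_w$ on $|z|=2$ is $I_l(2)\hat w_l$. Here $I_l$ is the modified Bessel function, and $I_l(2)\ge1/l!$ for $l\geq0$.

For equally spaced angles, the discrete Parseval identity gives

$$\sum_{l=-n}^{n-1}|\hat w_l|^2=2n\|w\|_2^2.$$

Since $\hat w_{-1-l}=\overline{\hat w_l}$, we get

$$\|w\|_2\le\max_{0\le l<n}|\hat w_l|\le(n-1)!\max_{|z|=2}|W_w(z)|.$$

Therefore $A\le\sqrt{2n}\,(n-1)!$, so that $A^{1/(n-1)}\le2n$. It follows that $\Gamma_0\le Cs^6$ and $\Gamma\le Cs^7$. This completes the proof of Theorem 1. ∎

### D. Optimality

*Proof of Theorem 2.* (a) Cohen and Handel [11] proved the following. If a continuous map $\mathbb R^2\to\mathbb R^N$ sends any $k$ distinct points to linearly independent vectors, then $N\ge2k-\alpha(k)$.

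Our measurement functions define such a map on the disc, with $k=2s$. Indeed, a linear dependence among the images of $2s$ points would give two distinct elements of $\mathcal M_s$ with the same data. The disc is homeomorphic to $\mathbb R^2$, and $\alpha(2s)=\alpha(s)$.

(b) Place unit sources at the $m$-th roots of unity, where $m=2s-1$. Their temperature on the sensor circle is $2\pi/m$-periodic in the angle. It is not constant, since otherwise a source at the origin would cancel it on the whole circle, contrary to Lemma 7. So it takes some value at least $2m=4s-2$ times.

Cancel this value with a source at the origin. The resulting nonzero measure has $2s$ atoms and $4s-2$ vanishing readings, and it is a difference of two elements of $\mathcal M_s$.

(c) For small $h>0$, consider

$$\sigma_h=2^{2-2s}\sum_{j=0}^{2s-1}(-1)^j\binom{2s-1}{j}\delta_{jh}.$$

Its positive and negative parts are probability measures with $s$ atoms each. Their supports are at distance $h$, and their weights do not depend on $h$.

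The integral of a smooth function against $\sigma_h$ is a finite difference of order $2s-1$, so it is $O(h^{2s-1})$. On the other hand, the test function $\frac h\pi\cos(\pi\operatorname{Re}p/h)$ shows that $\|\sigma_h\|_{BL}\ge2h/\pi$. Letting $h\to0$ rules out a larger exponent in both estimates. ∎

### E. The least squares problem

*Proof of Theorem 3.* For every $w\in\mathbb R^{4s}$,

$$\langle w,\Psi(z,\gamma)\rangle=\operatorname{Re}\sum_j\gamma_jW_w(z_j).\tag{8}$$

Suppose that $w\neq0$ is orthogonal to the range of the Jacobian at a nondegenerate point. Differentiating (8) in $\gamma_j$ gives $W_w(z_j)=0$. By (3),

$$W_w(z_j+\zeta)=a_j\zeta+O(|\zeta|^2)$$

for some $a_j\in\mathbb C$. Differentiating (8) in $z_j$ gives $\operatorname{Re}(\gamma_ja_j\zeta)=0$ for all $\zeta$, and hence $a_j=0$.

So $W_w$ has at least $2s$ zeros, counted with multiplicity, whereas Theorem 5 allows at most $2s-1$. The Jacobian is therefore invertible. In particular, $\Psi=y$ at every nondegenerate stationary point.

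Now let two nondegenerate points have the same image under $\Psi$, and let $\sigma$ be the difference of the two complex measures $\sum_j\gamma_j\delta_{z_j}$. By (8), $\operatorname{Re}\int W_w\,d\sigma=0$ for all $w$. The measure $\sigma$ has at most $2s$ atoms, and by Lemma 6 the values of $W_w$ at these atoms can be prescribed freely. Hence $\sigma=0$. ∎

### F. Other sampling geometries

*Proof of Corollary 4.* In each case, suppose that a nonzero configuration of at most $n=2s$ sources has vanishing readings.

(a) At a fixed time, $e^{|x|^2/4t}u(x,t)$ is an exponential sum in $x$ with the distinct exponents $p/2t$. This contradicts Lemma 7.

(b) Write $p=(p',p'')$. For a probe at $(x,0)$ at time $t$, put $\xi=(x/t,1/t)$. Then

$$G((x,0)-p,t)=\frac{e^{-x^2/4t}}{4\pi t}\,e^{\langle q(p),\xi\rangle},\qquad q(p)=\Big(\frac{p'}2,-\frac{|p|^2}4\Big).$$

The map $q$ is injective on the closed upper half-plane. The trajectory $x^2=\nu(t-t_0)$ becomes part of the ellipse $\xi_1^2+\nu t_0\xi_2^2=\nu\xi_2$. Distinct times give distinct points of this ellipse, so Lemma 7 applies again.

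(c) We use a peeling argument as in [8]. Center the circles at the origin, and call their radii $R_l$. Let $\tau_j>0$ be the time elapsed since the activation of source $j$. The pairs $(p_j,\tau_j)$ are distinct. On $|x|=R_l$, the field equals

$$\sum_j\beta_j\,e^{-R_l^2/4\tau_j}\,e^{\langle x,\,p_j/2\tau_j\rangle}$$

with nonzero constants $\beta_j$.

Group the sources by the value of $p_j/2\tau_j$. Within a group, the $\tau_j$ are distinct. Associate with each group the function $\lambda\mapsto\sum\beta_je^{-\lambda/4\tau_j}$, summed over its members.

Suppose that all these functions vanish at $R_1^2,\dots,R_{l-1}^2$, which is vacuous for $l=1$. By the one-dimensional Descartes rule, each group then has at least $l$ members. So there are at most $\lfloor n/l\rfloor$ groups. By Lemma 7, the $2\lfloor n/l\rfloor-1$ vanishing readings on the $l$-th circle force all the functions to vanish at $R_l^2$ as well.

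After $n$ steps, each group has more than $n$ members, which is impossible. The number of samples is at most $\sum_{l\le n}2n/l\le4s(1+\ln2s)$. ∎

## IV. Conclusion

We have determined the number of samples needed to identify $s$ signed point sources in the plane: exactly when $s$ is a power of two, and up to an additive $\log_2s$ in general. Any $4s-1$ sensors on a circle, read once, suffice. On bounded regions and for bounded total amplitude, they also give the best possible Hölder exponent.

This answers the question of linear sampling raised in [1] for sparse fitting, but not for TV-minimization. We have also not proved that the sparse fit can be computed in polynomial time. Finding a globally convergent method for the system $\Psi=y$, and explicit designs with linearly many samples in three dimensions, are natural next steps.
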